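\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Ft}{\mathbb F_2}
\newcommand{\Ex}{\mathbb E}
\newcommand{\ones}{\mathbf 1}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\cD}{\mathcal D}
\newcommand{\x}{\boldsymbol x}
\newcommand{\g}{\boldsymbol g}
\newcommand{\W}{\boldsymbol W}
\newcommand{\F}{\boldsymbol F}
\newcommand{\f}{\boldsymbol f}
\newcommand{\err}{\boldsymbol e}

\title{On one-peer graphs with finite-time consensus\\ and short mixing windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

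\begin{document}
\maketitle

\begin{abstract}
Exact averaging among $n$ agents, with one peer per round, takes at least $\log_2 n$ rounds. The classical graph sequences that attain this bound can leave a disagreement untouched until their last round. We show that this delay is avoidable. For $n=2^\nu$ and any integer $s\ge0$, we construct a periodic sequence of matchings that averages exactly in at most $\nu+s$ rounds and halves every disagreement in any $O(1+\sqrt{\nu/(s+1)})$ consecutive rounds. At the minimum length $\log_2 n$, this mixing window is $O(\sqrt{\log n})$. We prove a matching lower bound for resolvable sequences, a class that contains our sequence, the one-peer hyper-cubes, the one-peer exponential graphs and the binary de Bruijn graph. For fixed $\varepsilon>0$, a period of $(1+\varepsilon)\log_2 n$ gives a constant window, and a period of $(2+\varepsilon)\log_2 n+1$ does so when $n$ is not a power of two. On these sequences, the rate of Gradient Tracking for smooth nonconvex problems with bounded gradient noise does not depend on the period. We do not estimate the absolute constants in the constructions.
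\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the problem
\begin{equation}\label{eq:prob}
 \underset{x\in\R^d}{\text{minimize}}\quad f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)\triangleq\Ex_{\xi_i}[F_i(x;\xi_i)],
\end{equation}
where $f_i$ is smooth, need not be convex, and is accessible only to agent $i$ through stochastic gradients. We are interested in the setting where the communication graph may be chosen freely, but an agent exchanges data with at most one peer per round.

For this setting, Nguyen, Jiang, Ying and Uribe \cite{NJYU} propose to run Gradient Tracking over a periodic graph sequence with \emph{finite-time consensus}: the $\tau$ weight matrices of one period multiply to $J\triangleq\frac1n\ones\ones^{\mathsf T}$. They call the scheme GT-FT. After a warm-up, their bound on the mean squared gradient norm over $T$ iterations has order
\begin{equation}\label{eq:old}
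 \Big(\frac{L\sigma^2}{nT}\Big)^{1/2}+\tau\Big(\frac{L\sigma}{T}\Big)^{2/3}+\frac{\tau^2L}{T},
\end{equation}
where $L$ is the smoothness constant and $\sigma^2$ bounds the noise variance. One peer per round forces $\tau\ge\log_2 n$, so no choice of period removes the network factors from \eqref{eq:old}.

What the convergence proof really uses is the \emph{mixing window} $h$, the number of consecutive rounds that are guaranteed to halve any disagreement. All four graph families in \cite{NJYU} have $h=\tau$. One might expect this of every sequence of minimum length, since each round must then double the number of initial values that every agent has averaged, and no round is left for anything else. This paper asks how short the window of such a sequence can be.

\paragraph{Contributions}
Our results are of three kinds.
\begin{enumerate}[leftmargin=*]
\item For $n=2^\nu$, we construct sequences of matchings with finite-time consensus and
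\[
 \tau\le\nu+s,\qquad h=O\Big(1+\sqrt{\nu/(s+1)}\Big)
\]
for every integer $s\ge0$ (Theorem~\ref{thm:main}). Thus $h=O(\sqrt{\log n})$ is possible without any extra round. For arbitrary $n$, a simpler construction gives $\tau\le2\log_2n+1+s$ and $h=O(1+\log n/(s+1))$ (Theorem~\ref{thm:any}).
\item We show that the square root is necessary at $s=0$ among \emph{resolvable} sequences: each of them has $h\ge\sqrt{2\nu}-5/2$ (Theorem~\ref{thm:lower}). Our sequence is resolvable, so the optimal window in this class is $\Theta(\sqrt{\log n})$. We do not prove this lower bound for other sequences or for $s>0$.
\item We deduce improved rates for the unchanged algorithm GT-FT (Corollary~\ref{cor:rate}). For $n=2^\nu$ and the minimum period, the factors $\tau$ and $\tau^2$ in \eqref{eq:old} become $\sqrt\tau$ and $\tau$. With $\varepsilon\nu$ extra rounds, they become constants that depend only on $\varepsilon$. The latter is impossible on one-peer hyper-cubes for stepsizes up to $1/L$ (Section~\ref{sec:discussion}).
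\end{enumerate}

\paragraph{Outline}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:graphs} contains the constructions and the lower bound. Section~\ref{sec:alg} recalls GT-FT, and Section~\ref{sec:analysis} gives its rate on the new sequences. Auxiliary proofs are collected in two appendices.

\section{Related work}\label{sec:related}

We discuss exact averaging, approximate averaging, and the sources of our techniques, in that order.

Finite-time consensus is known for de Bruijn graphs \cite{DCZ}, one-peer hyper-cubes \cite{Shi}, one-peer exponential graphs \cite{Ying} and $p$-peer hyper-cuboids \cite{NJYU}. Takezawa et al.\ \cite{Takezawa} treat every $n$ with one peer and at most $2\log_2n+2$ rounds, and Jiang et al.\ \cite{Jiang} give other sparse factorizations of $J$. These works concern the product over a full period. The Base graphs of \cite{Takezawa} also contain edges whose only purpose is to keep the agents close in the meantime, but their convergence rate is stated in terms of the period. Table~\ref{tab:compare} compares these sequences with ours.

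Approximate averaging can be made independent of $n$. Song et al.\ \cite{Song} achieve this in expectation with random one-peer graphs, and cycling through the matchings of a bounded-degree expander achieves it deterministically. Neither approach guarantees exact consensus. For Gradient Tracking \cite{NEXT,DIGing}, Fainman and Vlaski \cite{FV} analyze sequences whose product is close to $J$. Alghunaim \cite{Alg} proves convex and strongly convex rates assuming only contraction over windows. These analyses take the graph sequence as given. To our knowledge, no one-peer sequence of length $\log_2n$ with finite-time consensus was known to have window $o(\log n)$.

A sequence of minimum length is a banyan network \cite{GL}: every input is joined to every output by exactly one path. Multibutterflies \cite{Upfal} obtain expansion by giving up this uniqueness, which we must keep. We borrow several standard ideas. Separating expansion inside classes from expansion between classes is the principle of the replacement and zig-zag products \cite{RVW}. Expanders from property~(T) are due to Margulis \cite{Margulis}. Walks on nested subspaces and matrix groups over truncated polynomial rings both appear in the theory of high-dimensional expanders \cite{DDFH,KO}. The near-invariance of polynomials of bounded degree is the basic example in the theory of amenable algebras \cite{Elek}.

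\begin{table}[t]
\centering\small
\caption{Period and mixing window of sequences with finite-time consensus. Here $\varepsilon\in(0,1]$.}\label{tab:compare}
\begin{tabular}{lccc}\toprule
Sequence & Size $n$ & Period $\tau$ & Window $h$\\\midrule
de Bruijn \cite{DCZ} & power of $p$ & $\log_pn$ & $\tau$\\
One-peer hyper-cube or exponential \cite{Shi,Ying} & power of $2$ & $\log_2n$ & $\tau$\\
$p$-Peer hyper-cuboid \cite{NJYU} & any & number of factors & $\tau$\\
Base-2 \cite{Takezawa} & any & $\le2\log_2n+2$ & $\le2\tau-1$\\\midrule
Theorem~\ref{thm:main} & power of $2$ & $\log_2n$ & $O(\sqrt{\log n})$\\
Theorem~\ref{thm:main} & power of $2$ & $\le(1+\varepsilon)\log_2n$ & $O(\varepsilon^{-1/2})$\\
Theorem~\ref{thm:any} & any & $\le(2+\varepsilon)\log_2n+1$ & $O(\varepsilon^{-1})$\\\bottomrule
\end{tabular}
\end{table}

\section{Finite-time consensus with a short mixing window}\label{sec:graphs}

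We first define the mixing window and develop a way to spend extra rounds on it. We then give the main construction, the lower bound, and the version for arbitrary $n$.

\paragraph{Notation}
We write $[q]=\{1,\dots,q\}$. In this section, the inner product of two functions on a finite set is the \emph{average} of their product, and $\|\cdot\|$ is the associated norm or operator norm. A round with weight matrix $W$ maps $x\in\R^n$ to $Wx$. All constants hidden in $O(\cdot)$ are absolute.

\subsection{Definition}

\begin{definition}\label{def:window}
Doubly stochastic matrices $W^{(0)},\dots,W^{(\tau-1)}$ have \emph{finite-time consensus} if $W^{(\tau-1)}\cdots W^{(0)}=J$. Extend the sequence with period $\tau$. Its \emph{mixing window} is the least integer $h\ge1$ such that
\[
 \|W^{(k+h-1)}\cdots W^{(k)}-J\|\le\tfrac12\qquad\text{for all }k\ge0 .
\]
\end{definition}

We say that consecutive rounds \emph{halve} if their product is within $\frac12$ of $J$. Doubly stochastic matrices preserve the mean and do not increase the norm. Hence $h\le2\tau-1$, and the product $\Psi$ of any $r$ consecutive rounds satisfies
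\begin{equation}\label{eq:decay}
 \|\Psi-J\|\le2^{-\lfloor r/h\rfloor}.
\end{equation}

A \emph{matching matrix} is specified by disjoint pairs of agents and a weight $w\in(0,\frac12]$ for each pair. It replaces the values $(u,v)$ of a pair by $((1-w)u+wv,\;wu+(1-w)v)$ and leaves unpaired agents alone. Such a matrix is symmetric and doubly stochastic. A product of $\tau$ of them has at most $2^\tau$ nonzero entries per row, so finite-time consensus requires $\tau\ge\log_2n$.

The families in \cite{NJYU} have $h=\tau$. For each of them, any $\tau$ consecutive rounds multiply to $J$, while some $\tau-1$ consecutive rounds preserve the norm of a nonzero vector of mean zero. For hyper-cubes and hyper-cuboids, take a function of the digit that is averaged last. For de Bruijn graphs, take a function of the leading digit. For one-peer exponential graphs, take $x_i=(-1)^i$ and the rounds with shifts $2,4,\dots,n/2$.

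The following observation lets us treat parts of a period separately.

\begin{lemma}\label{lem:glue}
Let a sequence with finite-time consensus be cut into at most two parts. If any $w$ consecutive rounds inside a single part halve, then $h\le8w$.
\end{lemma}
\begin{proof}
If $\tau\le4w$, use $h\le2\tau-1$. Otherwise, any $4w$ consecutive rounds of the periodic sequence are cut into at most three pieces, and one piece has at least $w$ rounds.
\end{proof}

We need two families of expanders. Both follow from published theorems, as shown in Appendix~\ref{app:graphs}.

\begin{lemma}\label{lem:exp}
There are absolute constants $\lambda\in(0,1)$ and $b,K\in\mathbb N_{\ge1}$, with $K$ a power of two, for which the following statements hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every finite nonempty set has involutions $\pi_1,\dots,\pi_8$ such that the symmetric operator $A\varphi\triangleq\frac18\sum_a\varphi\circ\pi_a$ has norm at most $\lambda$ on functions of mean zero.
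\item For every $m\ge1$, there are a group $\Gamma$ of order $2^{8(bm-1)}$, elements $\gamma_1,\dots,\gamma_K\in\Gamma$, and subspaces $D_j(\omega)\subseteq\Ft^{3bm}$ of dimension $3bj$, for $\omega\in\Gamma$ and $0\le j\le m$, such that:
\begin{enumerate}[label=(F\arabic*)]
\item $D_j(\omega)\subset D_{j+1}(\omega\gamma_e)$ for all $j<m$, $\omega\in\Gamma$ and $e\in[K]$;
\item the operator $(B\varphi)(\omega)\triangleq\frac1K\sum_e\varphi(\omega\gamma_e^{-1})$ is symmetric and has norm at most $\lambda$ on functions of mean zero;
\item for $j\ge1$, a nonzero linear functional vanishes on $D_j(\omega)$ for at most half of the $\omega\in\Gamma$.
\end{enumerate}
\end{enumerate}
\end{lemma}

We call the elements of $\Gamma$ \emph{frames}. It is important that there are only $2^{O(m)}$ of them, whereas $\Ft^{3bm}$ has $2^{\Theta(m^2)}$ subspaces.

\subsection{Stirring}\label{sec:stir}

Exact averaging usually proceeds by making larger and larger blocks of agents agree. An arbitrary expander round would destroy this agreement. We construct rounds that contract all disagreements and still preserve it. Call a partition of the agents \emph{balanced} if its block sizes differ by at most one.

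\begin{lemma}\label{lem:merge}
Let $X,Y$ be disjoint nonempty sets of agents whose sizes differ by at most one. There are two matching rounds on $X\cup Y$ that turn any vector that is constant on $X$ and on $Y$ into one that is constant on $X\cup Y$. If $|X|=|Y|$, one round with weights $\frac12$ suffices.
\end{lemma}
\begin{proof}
The case $|X|=|Y|$ is clear. Otherwise write $X=\{1,\dots,a\}$ and $Y=\{0',\dots,a'\}$. By linearity, assume the values are $1$ on $X$ and $0$ on $Y$. First pair $i$ with $i'$, with weight $i/(2a+1)$, for $1\le i\le a$. Now $a'$ holds the mean $a/(2a+1)$, and the values of $i$ and $(i-1)'$ add up to $2a/(2a+1)$. Pair these with weight $\frac12$.
\end{proof}

\begin{lemma}\label{lem:stir}
There is an absolute constant $c_0$ with the following property. For every balanced partition, some list of at most $c_0$ matching rounds halves and maps block-constant vectors to block-constant vectors. If the blocks have equal sizes, all pair weights are $\frac12$.
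\end{lemma}

We call such a list a \emph{stirring}. It uses one expander inside each block and another on the set of blocks; the proof is in Appendix~\ref{app:graphs}.

Stirrings are inserted as follows. Suppose that a procedure has $\ell$ steps of at most two rounds each. Suppose that step $j$ maps vectors that are constant on the blocks of a balanced partition $\mathcal P_j$ to vectors that are constant on the blocks of $\mathcal P_{j+1}$. Given a budget of $s$ extra rounds, split the steps as evenly as possible into $\min\{\ell,\lfloor s/c_0\rfloor+1\}$ runs. Between consecutive runs, insert a stirring for the current partition. The output is still constant on the blocks of the last partition. A run has at most $1+c_0\ell/(s+1)$ steps, and therefore
\begin{equation}\label{eq:insert}
 \text{any } O\big(1+\ell/(s+1)\big)\text{ consecutive rounds of the stirred procedure halve.}
\end{equation}

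\subsection{Sequences built from frames}\label{sec:frames}

Stirring the one-peer hyper-cube gives the window $O(1+\nu/(s+1))$, which is no improvement when $s=0$. Our main result gains a square root.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that, for all integers $\nu\ge1$ and $s\ge0$, there is a sequence of $\tau\le\nu+s$ matching matrices on $n=2^\nu$ agents, with all pair weights $\frac12$, that has finite-time consensus and mixing window
\[
 h\le C_0\Big(1+\sqrt{\nu/(s+1)}\Big).
\]
\end{theorem}

The idea is as follows. A short first phase creates many copies of each partial average. We index the partial averages by a vector space and distribute the copies among the frames. Each frame then averages along its own subspaces. By (F1), different frames can arrive at the same larger subspace. Their agents then hold identical values and can be regrouped without spending a round. This free regrouping follows an expander.

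\paragraph{Labels}
Fix integers $\kappa,m\ge1$, and put $c=3b\kappa$ and $q=2^c$. With the objects of Lemma~\ref{lem:exp}(b), let
\[
 V=(\Ft^{3bm})^\kappa,\qquad \cD_j(\omega)=D_j(\omega)^\kappa\subseteq V .
\]
Then $|\cD_j(\omega)|=q^j$ and $\cD_m(\omega)=V$. Properties (F1) and (F3) pass to $\cD_j$, the latter because a nonzero functional on $V$ is nonzero on one of the $\kappa$ factors. Assume that
\begin{equation}\label{eq:sizes}
 q\ge8K\qquad\text{and}\qquad q^{m+1}|\Gamma|\text{ divides }n .
\end{equation}
Let $Z_j$ be a set with $q^j\,n/(q^{m+1}|\Gamma|)$ elements. At level $j$, the agents are in bijection with the labels
\[
 (\omega,C,z,i),\qquad \omega\in\Gamma,\quad C\in V/\cD_j(\omega),\quad z\in Z_j,\quad i\in[q].
\]
At level $0$, the coset $C$ is a single point of $V$.

\paragraph{Stages}
Stage $j$, for $0\le j<m$, leads from level $j$ to level $j+1$. Write $i=(e,a)\in[K]\times[q/K]$. Take the involutions of Lemma~\ref{lem:exp}(a) on $Z_j$, and read their index modulo $8$. Since $8$ divides $q/K$, the average of $\varphi\circ\pi_a$ over $a\in[q/K]$ is $A\varphi$.

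Fix $(\omega,e)$ and put $\omega'=\omega\gamma_e$. By (F1), a coset $C'$ of $\cD_{j+1}(\omega')$ is a union of $q$ cosets of $\cD_j(\omega)$. Declare half of them \emph{plain} and the other half \emph{twisted}. For $a\in[q/K]$ and $z\in Z_j$, define the \emph{cell} with index $(\omega,e,C',a,z)$ as
\begin{equation}\label{eq:cell}
 \{(\omega,C,z,(e,a)):C\subset C'\text{ plain}\}\ \cup\ \{(\omega,C,\pi_a(z),(e,a)):C\subset C'\text{ twisted}\}.
\end{equation}
The cells partition the agents. Each cell has exactly one agent for each $C\subset C'$.

The stage averages every cell in $c$ rounds. Choose a basis $v_1,\dots,v_c$ of $\cD_{j+1}(\omega')$ modulo $\cD_j(\omega)$, depending only on $(j,\omega,e)$. In the $r$th round, pair the agents of a cell whose cosets differ by $v_r$, with weight $\frac12$.

For a given pair $(\omega',C')$, the cells are indexed by $(e,a,z)$, because $\omega=\omega'\gamma_e^{-1}$. There are $q|Z_j|=|Z_{j+1}|$ of them. Number them by $z'\in Z_{j+1}$, and number the agents of each cell by $i'\in[q]$. This gives the labels $(\omega',C',z',i')$ at level $j+1$.

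\begin{proposition}\label{prop:stages}
Assume \eqref{eq:sizes}, and let $\rho=(1+\lambda)/2$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $u\colon V\to\R$. If every agent with level-$0$ label $(\omega,y,z,i)$ holds $u(y)$, then after the $m$ stages every agent holds the mean of $u$.
\item Any three consecutive stages multiply the squared norm of any vector of mean zero by at most $1-(1-\rho)^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), induction on $j$ and \eqref{eq:cell} show that an agent with level-$j$ label $(\omega,C,z,i)$ holds the mean of $u$ over $C$. At level $m$ we have $C=V$.

For (b), let $M_j$ be the matrix of stage $j$. Let $H_j\subseteq\R^n$ consist of the vectors that depend only on the coordinates $(\omega,C,z)$ of the level-$j$ label. The range of $M_j$ is $H_{j+1}$. Let $Q_j$ be the orthogonal projection on $H_j$ that averages over $z$. We prove, for every $x\in H_j$ of mean zero, that
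\begin{align}
 \|M_jx\|^2&\le\rho\|x\|^2+(1-\rho)\|Q_jx\|^2,\label{eq:inner}\\
 \|Q_{j+1}M_jx\|^2&\le\rho\|x\|^2.\label{eq:outer}
\end{align}
Write $x=x_0+x_1$ with $x_0=Q_jx$.

\emph{Proof of \eqref{eq:inner}.} Fix $(\omega,e,C')$. Let $\varphi(z)$ and $\psi(z)$ be the means of $x_1(\omega,C,z)$ over the plain and the twisted cosets $C\subset C'$, respectively. Both functions have mean zero on $Z_j$. On the cell $(\omega,e,C',a,z)$, the vector $M_jx_1$ equals $\frac12(\varphi(z)+\psi(\pi_a(z)))$. The mean square of this expression over $(a,z)$ is
\[
 \tfrac14\big(\|\varphi\|^2+\|\psi\|^2+2\langle\varphi,A\psi\rangle\big)\le\rho\cdot\tfrac12\big(\|\varphi\|^2+\|\psi\|^2\big).
\]
Averaging over $(\omega,e,C')$ and applying Jensen's inequality gives $\|M_jx_1\|^2\le\rho\|x_1\|^2$.

For fixed $(\omega,e,C',a)$, the vector $M_jx_0$ does not depend on $z$, while $M_jx_1$ has mean zero in $z$. Hence $M_jx_0\perp M_jx_1$ and $Q_{j+1}M_jx_1=0$. It follows that $\|M_jx\|^2\le\|x_0\|^2+\rho\|x_1\|^2$, which is \eqref{eq:inner}.

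\emph{Proof of \eqref{eq:outer}.} Regard $x_0$ as a function of $(\omega,y)\in\Gamma\times V$ that is constant on the cosets of $\cD_j(\omega)$. This does not change its norm. With the same convention at level $j+1$,
\[
 (Q_{j+1}M_jx)(\omega',y)=\frac1K\sum_{e=1}^K\ \frac1{q^{j+1}}\sum_{v\in\cD_{j+1}(\omega')}x_0(\omega'\gamma_e^{-1},y+v).
\]
Expand $x_0(\omega,y)=\sum_\chi\varphi_\chi(\omega)(-1)^{\chi(y)}$ over the linear functionals $\chi$ on $V$. The coefficient of $(-1)^{\chi(y)}$ in $Q_{j+1}M_jx$ is then $\ones_{E_\chi}B\varphi_\chi$, where
\[
 E_\chi=\{\omega':\chi\text{ vanishes on }\cD_{j+1}(\omega')\}.
\]
For $\chi=0$, the function $\varphi_0$ has mean zero, so $\|B\varphi_0\|^2\le\lambda^2\|\varphi_0\|^2\le\rho\|\varphi_0\|^2$.

For $\chi\ne0$, the set $E_\chi$ contains at most half of $\Gamma$, by (F3). If $\psi$ is supported on $E_\chi$, its mean $\bar\psi$ therefore satisfies $\bar\psi^2\le\frac12\|\psi\|^2$. By (F2),
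\[
 \|B\psi\|^2\le\bar\psi^2+\lambda^2(\|\psi\|^2-\bar\psi^2)\le\tfrac12(1+\lambda^2)\|\psi\|^2\le\rho\|\psi\|^2 .
\]
Taking adjoints gives $\|\ones_{E_\chi}B\varphi_\chi\|^2\le\rho\|\varphi_\chi\|^2$. Summing over $\chi$ with Parseval's identity proves \eqref{eq:outer}.

Now consider stages $j-1$, $j$ and $j+1$. The first produces a vector $x\in H_j$ of mean zero and does not increase the norm. Apply \eqref{eq:inner} at level $j+1$ to $M_jx$, and then \eqref{eq:outer}:
\[
 \|M_{j+1}M_jx\|^2\le\rho\|x\|^2+(1-\rho)\rho\|x\|^2=\big(1-(1-\rho)^2\big)\|x\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\kappa$ be the least positive integer with $\kappa^2\ge\nu/(s+1)$ and $2^{3b\kappa}\ge8K$, and put $c=3b\kappa$. It suffices to achieve $h=O(\kappa)$. If $\nu<2c+8b$, the one-peer hyper-cube does so. Otherwise, let $m\ge1$ be the largest integer with $(m+1)c+8bm\le\nu$, and put $\ell=\nu-cm$. Then \eqref{eq:sizes} holds. By the maximality of $m$ and the bound $m\le\nu/c$,
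\[
 \ell<2c+8b(m+1)=O(\kappa+\nu/\kappa),\qquad\text{so}\qquad \ell/(s+1)=O(\kappa).
\]

The first phase consists of the first $\ell$ rounds of the one-peer hyper-cube, stirred with budget $s$ as in Section~\ref{sec:stir}. Its output is constant on $q^m$ blocks of size $2^\ell$. Index these blocks by $y\in V$, and give the agents of block $y$ the labels $(\omega,y,z,i)$ in any order. The second phase consists of the $m$ stages.

The total length is at most $\ell+s+cm=\nu+s$. All rounds preserve the mean, so Proposition~\ref{prop:stages}(a) gives finite-time consensus. Any $O(\kappa)$ consecutive rounds of the first phase halve, by \eqref{eq:insert}. The same holds in the second phase, because a bounded number of consecutive stages halve by Proposition~\ref{prop:stages}(b), and each stage has $c=O(\kappa)$ rounds. Lemma~\ref{lem:glue} completes the proof.
\end{proof}

\subsection{A lower bound for resolvable sequences}\label{sec:lower}

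Let $n=2^\nu$. In the familiar sequences of length $\nu$, each agent holds after $j$ rounds the average of $2^j$ initial values. Moreover, these sets of initial values fall into parallel classes, as in a resolvable design, and the classes coarsen over time. We now formalize this structure. Put $\Phi_j=W^{(j-1)}\cdots W^{(0)}$ and $\Phi_0=I$.

\begin{definition}\label{def:res}
A sequence of $\nu$ doubly stochastic matrices on $n=2^\nu$ agents is \emph{resolvable} if, for every $0\le j\le\nu$ and every agent $i$, there is a partition $\Pi_{j,i}$ of the agents into blocks of size $2^j$ such that:
\begin{enumerate}[label=(R\arabic*)]
\item row $i$ of $\Phi_j$ is the uniform distribution on a block $S_{j,i}$ of $\Pi_{j,i}$;
\item if $j<\nu$ and $W^{(j)}_{ii'}>0$, then $\Pi_{j,i'}$ refines $\Pi_{j+1,i}$;
\item for each $j$ and each partition $\Pi$, all blocks of $\Pi$ occur equally often among the sets $S_{j,i}$ with $\Pi_{j,i}=\Pi$.
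\end{enumerate}
\end{definition}

Condition (R1) at $j=\nu$ is finite-time consensus. The one-peer hyper-cubes and the binary de Bruijn graph are resolvable, with a single partition into subcubes at each time. The one-peer exponential graphs are resolvable too: $S_{j,i}$ is the cyclic interval $\{i,\dots,i+2^j-1\}$, and $\Pi_{j,i}$ consists of its translates by multiples of $2^j$.

\begin{theorem}\label{thm:lower}
Every resolvable sequence on $2^\nu$ agents has mixing window $h\ge\sqrt{2\nu}-5/2$. The sequence constructed for Theorem~\ref{thm:main} with $s=0$ is resolvable. Hence the smallest mixing window of a resolvable sequence is $\Theta(\sqrt\nu)$.
\end{theorem}

\begin{proof}
Put $r=\lceil h/2\rceil+1$ and $j=(r+1)h$, and suppose that $j<\nu$. We show that some set $S_{j,i}$ is a union of blocks of most partitions used at time $h$, which prevents the first $h$ rounds from halving.

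For a partition $\Pi$ used at time $h$, let
\[
 X_\Pi=\{i:\Pi_{h,i}=\Pi\},\qquad Y_\Pi=\{i:\Pi\text{ does not refine }\Pi_{j,i}\},
\]
and let $\mu_\Pi$ and $\beta_\Pi$ be their densities. The $\mu_\Pi$ add up to one. Since $\Pi$ has $n/2^h$ blocks, (R3) gives $\mu_\Pi\ge2^{-h}$.

Let $\Psi=W^{(j-1)}\cdots W^{(h)}$. By (R2), the entries of $\Psi$ with row in $Y_\Pi$ and column in $X_\Pi$ vanish. By \eqref{eq:decay},
\[
 0=\langle\ones_{Y_\Pi},\Psi\ones_{X_\Pi}\rangle\ge\mu_\Pi\beta_\Pi-2^{-r}\sqrt{\mu_\Pi\beta_\Pi}.
\]
Thus $\beta_\Pi\le4^{-r}/\mu_\Pi\le2^{h-2r}\le\frac14$. Averaging over the agents, we find an agent $i$ such that the partitions $\Pi$ refining $\Pi_{j,i}$ have total weight $\sum\mu_\Pi\ge\frac34$.

Let $x$ be the indicator of $S_{j,i}$. Its mean is $\delta=2^{j-\nu}\le\frac12$. If $\Pi$ refines $\Pi_{j,i}$, then $S_{j,i}$ is the union of a fraction $\delta$ of the blocks of $\Pi$. By (R1) and (R3), $\Phi_hx$ equals one on a fraction $\delta$ of $X_\Pi$. Therefore $\|\Phi_hx\|^2\ge\frac34\delta$. But the first $h$ rounds halve, so
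\[
 \|\Phi_hx\|^2\le\delta^2+\tfrac14(\delta-\delta^2)\le\tfrac58\delta .
\]
This contradiction shows that $\nu\le j\le h(h+5)/2$, and the lower bound follows.

It remains to check our sequence for $s=0$. Its first phase has no stirring, so we use the partitions into subcubes there. After $r$ rounds of stage $j$, an agent with label $(\omega,C,z,(e,a))$ holds the average of the initial values in the blocks indexed by $C+E$, where $E=\cD_j(\omega)+\operatorname{span}(v_1,\dots,v_r)$. Give this agent the partition induced by the cosets of $E$. Then (R1) holds. Partners share $(\omega,e)$, and the last subspace of one stage is the first subspace of the next, so (R2) holds. Among the agents with a given $(\omega,e)$, all cosets $C$ occur equally often, so (R3) holds.
\end{proof}

\subsection{An arbitrary number of agents}

Stirring alone gives a weaker trade-off that holds for every $n$.

\begin{theorem}\label{thm:any}
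For all integers $n\ge2$ and $s\ge0$, there is a sequence of $\tau\le2\lfloor\log_2n\rfloor+1+s$ matching matrices with finite-time consensus and mixing window $h=O(1+\log_2n/(s+1))$.
\end{theorem}
\begin{proof}
Let $\nu=\lfloor\log_2n\rfloor$. For $0\le j\le\nu$, the residue classes modulo $2^j$ form a balanced partition of $\{0,\dots,n-1\}$. For $j=\nu$, the classes have one or two agents and are averaged in one round. Each class modulo $2^{j-1}$ is the union of two classes modulo $2^j$, so Lemma~\ref{lem:merge} passes from $j$ to $j-1$ in two rounds. At $j=0$ all agents agree. Stir these $\nu+1$ steps with budget $s$, and apply \eqref{eq:insert} and Lemma~\ref{lem:glue}.
\end{proof}

\section{Algorithm description}\label{sec:alg}

We use GT-FT as given in \cite{NJYU}; only the graphs change. Let $\x^{(k)}$ and $\g^{(k)}$ in $\R^{nd}$ stack the agents' parameters and tracking variables. Let $\nabla\F^{(k)}$ stack the stochastic gradients $\nabla F_i(x_i^{(k)};\xi_i^{(k)})$, and put $\W^{(k)}=W^{(k)}\otimes I_d$. All agents start at the same point $x^{(0)}$, with $\g^{(0)}=\nabla\F^{(0)}$. For a stepsize $\alpha>0$, the iteration is
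\begin{equation}\label{eq:gt}
 \x^{(k+1)}=\W^{(k)}\big(\x^{(k)}-\alpha\g^{(k)}\big),\qquad
 \g^{(k+1)}=\W^{(k)}\g^{(k)}+\nabla\F^{(k+1)}-\nabla\F^{(k)} .
\end{equation}
Each iteration uses one round of communication. We write $\bar x^{(k)}=\frac1n\sum_ix_i^{(k)}$. In Section~\ref{sec:analysis} and Appendix~\ref{app:analysis}, vector norms are Euclidean.

\section{Algorithm analysis}\label{sec:analysis}

This section turns short windows into convergence rates. The argument is a routine adaptation of \cite{NJYU}, and the powers of $h$ agree with those found for convex problems in \cite{Alg}. The improvement comes from the graphs.

\subsection{Assumptions}

\begin{assumption}\label{ass:smooth}
Each $f_i$ has an $L$-Lipschitz gradient, and $f$ is bounded below.
\end{assumption}

\begin{assumption}\label{ass:noise}
Given the past, the errors $\nabla F_i(x_i^{(k)};\xi_i^{(k)})-\nabla f_i(x_i^{(k)})$, $i\in[n]$, are independent, have mean zero, and have expected squared norm at most $\sigma^2$.
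\end{assumption}

The bounds involve two quantities at the starting point:
\[
 \Delta\triangleq f(x^{(0)})-\inf f,\qquad \zeta^2\triangleq\frac1n\sum_{i=1}^n\|\nabla f_i(x^{(0)})-\nabla f(x^{(0)})\|^2 .
\]
We use no warm-up, and $\zeta$ accounts for the initial disagreement that a warm-up would remove.

\subsection{Convergence analysis for GT-FT}

Let $\mathcal E_T\triangleq\frac1T\sum_{k=0}^{T-1}\Ex\|\nabla f(\bar x^{(k)})\|^2$. The next theorem is proved in Appendix~\ref{app:analysis}.

\begin{theorem}\label{thm:gt}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:noise} hold, and let the graph sequence have mixing window $h$. If $0<\alpha\le1/(20h^2L)$, then for every $T\ge1$, the iterates \eqref{eq:gt} satisfy
\[
 \mathcal E_T\le\frac{2\Delta}{\alpha T}+\frac{\alpha L\sigma^2}{n}+70\alpha^2h^3L^2\sigma^2+\frac{\zeta^2}{20T}.
\]
\end{theorem}

\begin{corollary}\label{cor:rate}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:noise} hold with $\Delta>0$. For $n=2^\nu$, use the sequence of Theorem~\ref{thm:main} and put $\eta=1+\nu/(s+1)$. For arbitrary $n$, use that of Theorem~\ref{thm:any} and put $\eta=(1+\log_2n/(s+1))^2$. In either case, for every $T\ge1$ there is a stepsize for which
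\[
 \mathcal E_T=O\bigg(\Big(\frac{L\Delta\sigma^2}{nT}\Big)^{1/2}+\sqrt\eta\,\Big(\frac{L\Delta\sigma}{T}\Big)^{2/3}+\frac{\eta L\Delta+\zeta^2}{T}\bigg).
\]
\end{corollary}
\begin{proof}
We have $h^2=O(\eta)$. In Theorem~\ref{thm:gt}, take
\[
 \alpha=\min\bigg\{\Big(\frac{n\Delta}{L\sigma^2T}\Big)^{1/2},\ \Big(\frac{\Delta}{h^3L^2\sigma^2T}\Big)^{1/3},\ \frac1{20h^2L}\bigg\},
\]
omitting the first two entries if $\sigma=0$.
\end{proof}

\subsection{Discussion and comparison}\label{sec:discussion}

For $n=2^\nu$ and $s=0$, we have $\eta=1+\tau$. The two network factors in \eqref{eq:old} are thus replaced by their square roots, with the same period and the same communication per round as the one-peer hyper-cube. For $s=\lfloor\varepsilon\nu\rfloor$, we have $\eta\le1+1/\varepsilon$. The rate then has the order known for a bounded-degree expander, and every period is still an exact average.

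A sharper analysis of the hyper-cube cannot give this last conclusion. Take $d=1$, $\sigma=0$ and $x^{(0)}=0$. Let $f_i(x)=\frac L2(x-1)^2$ if the digit of $i$ that is averaged last is $0$, and let $f_i=0$ otherwise. Then $\Delta=L/4$ and $\zeta^2=L\Delta$. The two halves do not communicate in the first $\tau-1$ rounds. For any $\alpha\le1/L$ and $k<\tau$, the first half runs gradient descent and stays in $[0,1]$, while the second stays at $0$. Hence $\bar x^{(k)}\le\frac12$ and $|f'(\bar x^{(k)})|^2\ge L\Delta/4$. On the hyper-cube, this problem therefore has
\[
 \mathcal E_T\ge\frac{\tau L\Delta}{4T}\qquad\text{for all }T\ge\tau .
\]
On our sequence with $s=\lfloor\varepsilon\nu\rfloor$, it has $\mathcal E_T=O((1+1/\varepsilon)L\Delta/T)$.

\section{Conclusions and future work}

Exact averaging in the fewest one-peer rounds does not force disagreement to survive for a whole period. When $n$ is a power of two, a window of order $\sqrt{\log n}$ is attainable at the minimum length, and this order is optimal among resolvable sequences. A small fraction of extra rounds makes the window constant and removes the period from the rate of GT-FT.

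Three questions remain. We do not know whether a sequence of length $\log_2n$ that is not resolvable can have a window of $o(\sqrt{\log n})$. We also have no matching lower bound for $s>0$. Finally, our constants come from property~(T) and are likely to be large, so the results are asymptotic. Small explicit frame systems would be needed for practical use.

\appendix

\section{Supplementary materials for Section~\ref{sec:graphs}}\label{app:graphs}

\subsection{Proof of Lemma~\ref{lem:exp}}

We find a constant $\lambda<1$ for each part and take the larger one.

\emph{Part (a).} By Alon \cite{Alon}, for every sufficiently large $N$ there is a $4$-regular graph on $N$ vertices whose second adjacency eigenvalue is at most $3.5$. For the finitely many other $N$, use a path. The nonzero eigenvalues of the Laplacians $\mathcal L$ of these connected graphs lie in $[c_1,8]$ for an absolute constant $c_1>0$. Greedy edge coloring splits each graph into eight matchings, some possibly empty. Let $\pi_a$ exchange the endpoints of the edges in the $a$th matching. Then $A=I-\mathcal L/8$ has norm at most $1-c_1/8$ on functions of mean zero.

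\emph{Part (b).} We use the following standard facts \cite[Chapters 1 and 6]{BHV}. The group $\SL_3(\Ft[t])$ has Kazhdan's property~(T), being a lattice in $\SL_3(\Ft((t^{-1})))$. So does its finite-index subgroup
\[
 \Lambda=\{\gamma\in\SL_3(\Ft[t]):\gamma\equiv I\bmod t\}.
\]
Consequently, there are a finite symmetric generating set $S$ of $\Lambda$ and a constant $\varepsilon_0>0$ such that every function $\varphi$ of mean zero on any finite quotient of $\Lambda$ satisfies $\max_{\gamma\in S}\|\varphi(\cdot\,\gamma)-\varphi\|\ge\varepsilon_0\|\varphi\|$.

Let $\gamma_1,\dots,\gamma_K$ list $S$ and then copies of the identity, where $K\ge2|S|$ is a power of two. Let $b\ge1$ bound the degrees of all entries of these matrices. Define
\[
 \mathcal R=\Ft[t]/(t^{bm}),\qquad \Gamma=\{\omega\in\SL_3(\mathcal R):\omega\equiv I\bmod t\}.
\]
Since $\mathcal R$ is a local ring, elementary matrices generate $\SL_3(\mathcal R)$. Reduction modulo $t^{bm}$ therefore maps $\SL_3(\Ft[t])$ onto $\SL_3(\mathcal R)$, and $\Lambda$ onto $\Gamma$. We use the same symbols $\gamma_e$ for the images.

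The eight entries of $\omega\in\Gamma$ other than $\omega_{33}$ can be chosen freely, subject to their prescribed values modulo $t$. The equation $\det\omega=1$ then determines $\omega_{33}$, whose cofactor is a unit. Thus $|\Gamma|=2^{8(bm-1)}$, and the first column of a uniformly random $\omega$ is uniform on $(1,0,0)^{\mathsf T}+t\mathcal R^3$.

Identify $\mathcal R^3$ with $\Ft^{3bm}$. Let $P_j\subseteq\mathcal R^3$ consist of the triples of polynomials of degree less than $bj$, and set $D_j(\omega)=\omega P_j$. This subspace has dimension $3bj$.

For (F1), the degree bound and the symmetry of $S$ give $\gamma_e^{-1}P_j\subset P_{j+1}$. Hence $\omega P_j\subset\omega\gamma_eP_{j+1}$.

For (F2), the operator $B$ is symmetric. It is positive semidefinite because at least half of the $\gamma_e$ are the identity. If $\varphi$ has mean zero, then
\[
 \langle\varphi,(I-B)\varphi\rangle=\frac1{2K}\sum_e\|\varphi(\cdot\,\gamma_e)-\varphi\|^2\ge\frac{\varepsilon_0^2}{2K}\|\varphi\|^2 .
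\]

For (F3), note that $D_j(\omega)$ contains the columns of $\omega$ when $j\ge1$. Let $\chi$ be a nonzero $\Ft$-linear functional on $\mathcal R^3$. If $\chi$ does not vanish on $t\mathcal R^3$, it vanishes on the first column for exactly half of the $\omega$. If it does vanish on $t\mathcal R^3$, it takes the same values on the columns of $\omega$ as on those of $I$, and these values are not all zero. \qed

\subsection{Proof of Lemma~\ref{lem:stir}}

We begin with a contraction estimate. Give a finite set weights in $[1,2]$. Let $\|\cdot\|_w$ be the weighted Euclidean norm and $|\cdot|$ the unweighted one. Take the involutions of Lemma~\ref{lem:exp}(a), and let $E_a$ replace the values on each orbit of $\pi_a$ by their weighted mean. This is an orthogonal projection for $\|\cdot\|_w$.

For $\varphi$ of weighted mean zero, put $\varphi_0=\varphi$ and $\varphi_a=E_a\varphi_{a-1}$. By Pythagoras' theorem,
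\[
 \delta\triangleq\|\varphi\|_w^2-\|\varphi_8\|_w^2=\sum_{a=1}^8\|\varphi_a-\varphi_{a-1}\|_w^2,
\]
so $|\varphi-\varphi_a|^2\le8\delta$. Since $\varphi_a$ is invariant under $\pi_a$, it follows that $|\varphi-\varphi\circ\pi_a|^2\le32\delta$. Let $\bar\varphi$ be the unweighted mean. Lemma~\ref{lem:exp}(a) gives
\[
 32\delta\ge\frac18\sum_a|\varphi-\varphi\circ\pi_a|^2\ge2(1-\lambda)|\varphi-\bar\varphi|^2\ge(1-\lambda)\|\varphi-\bar\varphi\|_w^2\ge(1-\lambda)\|\varphi\|_w^2 .
\]
Hence there is an absolute constant $r_0$ such that $(E_8\cdots E_1)^{r_0}$ has norm at most $\frac14$ on functions of weighted mean zero.

Now fix a balanced partition, and let $Q$ be the orthogonal projection onto the block-constant vectors. First apply the estimate inside all blocks at once, with unit weights. This takes $8r_0$ matching rounds, whose product $M_{\rm in}$ satisfies $M_{\rm in}Q=Q$ and $\|M_{\rm in}(I-Q)\|\le\frac14$.

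Next apply it to the set of blocks, with weights proportional to the block sizes. These sizes differ by a factor of at most two. By Lemma~\ref{lem:merge}, each $E_a$ is realized on block-constant vectors by at most two matching rounds. The resulting product $M_{\rm out}$ maps block-constant vectors to block-constant vectors, and contracts those of mean zero by $\frac14$.

For any $x$ of mean zero, we conclude that
\[
 \|M_{\rm out}M_{\rm in}x\|\le\|M_{\rm out}Qx\|+\|M_{\rm in}(I-Q)x\|\le\tfrac12\|x\| .
\]
Thus $c_0=24r_0$ suffices. If the blocks have equal sizes, only the weight $\frac12$ is used. \qed

\section{Supplementary materials for Section~\ref{sec:analysis}}\label{app:analysis}

We prove Theorem~\ref{thm:gt}. Let $\nabla\f^{(k)}$ stack the exact gradients $\nabla f_i(x_i^{(k)})$, and let $\overline{\nabla f}{}^{(k)}$ be their mean. Put $\err^{(k)}=\nabla\F^{(k)}-\nabla\f^{(k)}$ and $\hat\x^{(k)}=\x^{(k)}-\ones\otimes\bar x^{(k)}$. Define
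\[
 X=\frac1n\sum_{k=0}^{T-1}\Ex\|\hat\x^{(k)}\|^2,\qquad G=\sum_{k=0}^{T-1}\Ex\|\overline{\nabla f}{}^{(k)}\|^2 .
\]
The mean of the tracking variables equals the mean of the stochastic gradients. Hence $\bar x^{(k+1)}-\bar x^{(k)}$ is $-\alpha$ times the latter mean, which has conditional expectation $\overline{\nabla f}{}^{(k)}$ and variance at most $\sigma^2/n$.

\paragraph{Consensus error}
Let $\Psi_{k,j}=(W^{(k-1)}\cdots W^{(j)}-J)\otimes I_d$ and $a_r=2^{-\lfloor r/h\rfloor}$. By \eqref{eq:decay}, $\|\Psi_{k,j}\|\le a_{k-j}$. Grouping $r$ into intervals of length $h$ gives
\[
 \sum_{r\ge0}ra_r\le4h^2,\qquad\sum_{r\ge0}r^2a_r^2\le3h^3 .
\]
Unrolling \eqref{eq:gt} as in \cite{NJYU}, and using $\hat\x^{(0)}=0$, we obtain
\begin{align*}
 -\frac{\hat\x^{(k)}}\alpha={}&k\Psi_{k,0}\nabla\f^{(0)}+\sum_{j=0}^{k-1}\big((k-j)\Psi_{k,j}-(k-j-1)\Psi_{k,j+1}\big)\err^{(j)}\\
 &+\sum_{j=1}^{k-1}(k-j)\Psi_{k,j}\big(\nabla\f^{(j)}-\nabla\f^{(j-1)}\big).
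\end{align*}
We sum the expected squared norm of each of the three terms over $k<T$. The first contributes at most $3h^3n\zeta^2$. The errors $\err^{(j)}$ are martingale differences, so the second contributes at most $12h^3n\sigma^2T$. By Young's convolution inequality and Assumption~\ref{ass:smooth}, the third contributes at most
\[
 16h^4L^2\sum_{j=1}^{T-1}\Ex\|\x^{(j)}-\x^{(j-1)}\|^2\le16h^4L^2n\big(4X+\alpha^2G+\alpha^2\sigma^2T/n\big).
\]
Here we split $\x^{(j)}-\x^{(j-1)}$ orthogonally into its mean and $\hat\x^{(j)}-\hat\x^{(j-1)}$. The stepsize condition gives $48\alpha^2h^4L^2\le0.12$. Therefore
\[
 X\le9\alpha^2h^3\zeta^2+36\alpha^2h^3\sigma^2T+0.12\big(4X+\alpha^2G+\alpha^2\sigma^2T\big),
\]
and so
\begin{equation}\label{eq:X}
 X\le18\alpha^2h^3\zeta^2+70\alpha^2h^3\sigma^2T+\tfrac14\alpha^2G .
\end{equation}

\paragraph{Descent}
Smoothness gives $\|\overline{\nabla f}{}^{(k)}-\nabla f(\bar x^{(k)})\|^2\le\frac{L^2}n\|\hat\x^{(k)}\|^2$, and hence the usual inequality
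\begin{align*}
 \Ex f(\bar x^{(k+1)})\le{}&\Ex f(\bar x^{(k)})-\frac\alpha2\Ex\|\nabla f(\bar x^{(k)})\|^2-\frac{\alpha(1-\alpha L)}2\Ex\|\overline{\nabla f}{}^{(k)}\|^2\\
 &+\frac{\alpha L^2}{2n}\Ex\|\hat\x^{(k)}\|^2+\frac{\alpha^2L\sigma^2}{2n}.
\end{align*}
Summing over $k<T$ yields
\[
 T\mathcal E_T+(1-\alpha L)G\le\frac{2\Delta}\alpha+L^2X+\frac{\alpha L\sigma^2T}n .
\]
Substitute \eqref{eq:X}. The stepsize condition gives $\frac14\alpha^2L^2\le1-\alpha L$ and $18\alpha^2h^3L^2\le\frac1{20}$. Dividing by $T$ proves the theorem. \qed

\end{document}
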